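\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hth}{\widehat{\theta}}

\title{Reconciling Worst-Case Error and Statistical Efficiency\\ in Randomized Sampling for Ordinary Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares estimators that use $r$ of the $n$ responses of a problem with $p$ features. Raskutti and Mahoney showed that leverage-score sampling has worst-case (WC) error and residual efficiency (RE) $1+O(p/r)$, and prediction efficiency (PE) $O(n/r)$. On many designs, $r$ well-chosen samples have a far smaller PE, but no useful WC guarantee. We determine when both can be had at once. For every design, we give an estimator with WC error $1+O((p+\log n)/r)$ on arbitrary responses whose PE under Gaussian noise is within a factor $1+\gamma$, for any fixed $\gamma>0$, of the best PE obtainable from $r$ samples of that design. This estimator is nonlinear. For ordinary sketched least-squares, we characterize the whole trade-off between WC, PE and RE on every design, to within $2p$ samples. There are designs on which ordinary sketches need $\Omega(n)$ samples for guarantees that our estimator meets with $O(p+\log n)$. Lower bounds show that neither the logarithmic term nor an assumption on the noise beyond two moments can be avoided.
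\end{abstract}

\section{Introduction}

A sampling algorithm for least-squares can be judged in two ways. The \emph{algorithmic perspective} asks that it nearly minimize the full objective, whatever the responses are. The \emph{statistical perspective} asks that it estimate the true parameter well when the responses follow a linear model. The first favors a random sample that represents all of the data, and the second favors a deterministic choice of the most informative samples. Raskutti and Mahoney~\cite{RM15} placed both perspectives in one framework and bounded the performance of standard sketches under each. Here we ask for the best performance that a single sampling algorithm can achieve under both.

\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p<n$, let $Y\in\R^n$, and let $\beta_{OLS}$ minimize $\|Y-X\beta\|_2^2$. An algorithm knows $X$, reads some entries of $Y$, which we call its \emph{samples}, and returns $\hb$. The standard example is the sketched estimator $\beta_S=(SX)^\dagger SY$, where $S$ has few nonzero columns.

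The WC error compares $\|Y-X\hb\|_2^2$ with its minimum for arbitrary $Y$. The other two criteria refer to the model
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon,\qquad \E[\epsilon]=0,\qquad \E[\epsilon\epsilon^T]=I.
\end{equation}
The PE and RE are the mean-squared prediction error and the mean-squared residual of $\hb$, each divided by its value for $\beta_{OLS}$. We denote the three criteria by $C_{WC}$, $C_{PE}$ and $C_{RE}$.

\subsection{Prior results}

Theorem~1 of~\cite{RM15} treats the leverage-score sampling method of Drineas et al.~\cite{DMM06}. It states that if $r\gtrsim p\log p$, then with probability at least $0.7$,
\begin{equation}\label{eq:RM}
C_{WC}\le 1+12\frac pr,\qquad C_{PE}\le 44\frac nr,\qquad C_{RE}\le 1+44\frac pr .
\end{equation}
A smaller PE is stated there only under a heavy-hitter assumption on the leverage scores. Pilanci and Wainwright~\cite{PW16} proved that the order $n/r$ is unavoidable for sketches that satisfy an isotropy condition. A sample chosen with knowledge of $X$ need not satisfy it.

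On the algorithmic side, Derezi\'nski et al.~\cite{DWH18} obtained WC error $1+\kappa$ with an unbiased estimator and $O(p\log p+p/\kappa)$ samples. Chen and Price~\cite{CP19} showed that $O(p/\kappa)$ samples suffice and that some designs require this many. Dobriban and Liu~\cite{DL19} found asymptotic efficiencies for standard sketches, and Niu et al.~\cite{NGDL26} gave non-asymptotic bias and variance expansions for independent sampling. Epperly and Webber~\cite{EW26} found the exact minimax WC error among sketches that do not depend on $X$. A WC bound of $1+O(p/r)$ by itself yields only a PE of $O(n/r)$.

On the statistical side, minimizing the PE alone is the problem of optimal experimental design, for which good approximation algorithms exist~\cite{ALSW17,AB13,NST19}. The optimal PE can be constant with $p$ samples, however large $n$ is. These methods do not give a WC error close to one.

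\subsection{Our approach and main results}

Section~\ref{sec:framework} sets up the criteria and states two lemmas that construct sketches with prescribed structure. Section~\ref{sec:main} contains three results.

First, we replace $n/r$ in~\eqref{eq:RM} by the optimum for the given design. Let $\tau^*_r(X)$ be the smallest PE that any algorithm with at most $r$ samples can attain under Gaussian noise. For every $X$, every $\gamma\in(0,1]$ and every $(p+\log n)/\gamma\lesssim r\le n$, we give an estimator with at most $r$ samples such that
\[
C_{WC}\le 1+O\Big(\frac{p+\log n}{\gamma r}\Big),\qquad C_{PE}\le(1+\gamma)\,\tau^*_r(X),
\]
with a corresponding bound on the RE (Theorem~\ref{thm:safe} and Corollary~\ref{cor:budget}). The first inequality holds for arbitrary responses and the second under Gaussian noise. The method projects a model-based estimate onto a ball around a sketched estimate.

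Second, we consider ordinary sketched estimators under the sole assumption~\eqref{eq:model}. For every $X$ and every pair of targets for the WC error and the PE, we determine the least expected number of samples up to an additive $2p$ (Theorem~\ref{thm:frontier}). One consequence is a form of~\eqref{eq:RM} with smaller constants in which an effective sample size replaces $n$ (Corollary~\ref{cor:eff}).

Third, we prove lower bounds (Theorem~\ref{thm:lower}). The first result cannot hold for ordinary sketched estimators. It cannot hold under~\eqref{eq:model} alone if, as here, the samples are chosen before $Y$ is seen. Its logarithmic term is necessary even for adaptive algorithms.

Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendices.

\subsection{Additional related work}

Derezi\'nski et al.~\cite{DCMW19} connect the two perspectives through a minimax criterion over arbitrary random responses, and Kong et al.~\cite{KYZ26} through the expected prediction loss under misspecification. We keep the criteria separate and study which pairs of values are attainable. Sampling by square roots of leverage scores, used in Corollary~\ref{cor:eff}, was derived asymptotically by Ma et al.~\cite{MZXMM20}. The saving from keeping high-leverage samples deterministically appears in Larsen and Kolda~\cite{LK22}.

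Several of our tools adapt known ideas. Restricting an estimator to stay near a safe one goes back to Hodges and Lehmann~\cite{HL52}, Efron and Morris~\cite{EM71} and Bickel~\cite{B84}. The pilot in Lemma~\ref{lem:controlled} uses the lower barrier of Batson et al.~\cite{BSS12}, randomized as in Chkifa and Dolbeault~\cite{CD24}; we add a cap on the weights. Lemma~\ref{lem:round} uses the regression estimator of survey sampling~\cite{SSW92} and has an aim similar to balanced sampling~\cite{DT04}. Random deletions that preserve an inverse in expectation appear in reverse iterative volume sampling~\cite{DW18} and, with reweighting, in graph reduction~\cite{BG19}. Our lower bounds use the constrained risk argument of Brown and Low~\cite{BL96}, rare outliers as in Bahadur and Savage~\cite{BS56}, and the principle that adaptivity does not help against a Gaussian prior~\cite{W86}.

\section{General framework and structural results}\label{sec:framework}

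\subsection{Algorithms and performance criteria}

Let the columns of $U\in\R^{n\times p}$ be an orthonormal basis for the range of $X$. Write $u_i^T$ for the rows of $U$, $\ell_i=\|u_i\|^2$ for the leverage scores, and $Q=I-UU^T$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $|S|$ is the number of nonzero columns of $S$. For $\kappa>0$, put
\[
N(\kappa)=\sum_{i=1}^n\frac{\ell_i}{\ell_i+\kappa}\le\frac p\kappa .
\]

An algorithm may be randomized. It is \emph{non-adaptive} if the set of entries it reads does not depend on $Y$. We use the following criteria.
\begin{itemize}
\item $C_{WC}(\hb)$ is the least $c$ such that $\E\|Y-X\hb\|^2\le c\,\|QY\|^2$ for every fixed $Y$. The expectation is over the algorithm.
\item $C_{PE}(\hb)=\sup_\beta\E\|X(\hb-\beta)\|^2/p$ and $C_{RE}(\hb)=\sup_\beta\E\|Y-X\hb\|^2/(n-p)$. These expectations are over the algorithm and the noise in~\eqref{eq:model}.
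\end{itemize}
These are the criteria of~\cite{RM15}, averaged over the sketch. Markov's inequality converts our bounds into bounds that hold with constant probability. As is standard, $Y$ is fixed before the sample is drawn. The first bound in~\eqref{eq:RM} must also be read this way: if $X$ is a column of ones, a response chosen after the sample can force a ratio of at least $n/r$.

We use the coordinates $X\beta=U\theta$ and $X\hb=U\hth$, in which
\begin{equation}\label{eq:pyth}
\|Y-X\hb\|^2=\|QY\|^2+\|\hth-U^TY\|^2 .
\end{equation}

A \emph{sketch} is a random matrix $S$ with $n$ columns, independent of $Y$, such that $\operatorname{rank}(SX)=p$ almost surely. If the rank condition fails, all three criteria are infinite. The estimator $\beta_S$ corresponds to $\hth=GY$, where $G=(SU)^\dagger S$ satisfies $GU=I$ and $|G|\le|S|$. Conversely, any random $p\times n$ matrix $G$ with $GU=I$ arises from the sketch $S=G$. We therefore describe sketches by $G$, and we write
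\[
D=G-U^T=GQ .
\]

\subsection{Structural results on sketching matrices}

The first lemma is the rank-preserving case of Lemma~1 in~\cite{RM15}, in averaged form. It follows from~\eqref{eq:pyth} and $DU=0$.

\begin{lemma}\label{lem:structure}
A sketch satisfies $C_{WC}(S)\le1+\kappa$ if and only if $\E[D^TD]\preceq\kappa Q$. Moreover,
\[
C_{PE}(S)=\frac{\E\|G\|_F^2}{p}=1+\frac{\E\|D\|_F^2}{p},\qquad
C_{RE}(S)=1+\frac{p}{n-p}\big(C_{PE}(S)-1\big).
\]
\end{lemma}

Our nonlinear estimator needs a sketch whose error is concentrated under Gaussian noise. This calls for a bound on the operator norm of $D$.

\begin{lemma}\label{lem:controlled}
Let $\alpha>0$ and let $k$ be an integer with $8p\le k\le n$. There is a sketch with $\E[D^TD]\preceq24\alpha Q$ such that, with probability one,
\[
\|D\|_F^2\le48\alpha n,\qquad \|D\|^2\le36\frac nk,\qquad |G|\le 8k+8N(\alpha).
\]
\end{lemma}

The exact trade-off needs a different construction, in which no constant factor is lost. Here and below, $0/0=0$.

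\begin{lemma}\label{lem:round}
Let $M$ be a matrix with columns $m_1,\dots,m_n$, let $\mathcal V\subseteq\R^n$ be a subspace of dimension $d\geq1$, and let $t_1,\dots,t_n\ge0$. There is a random matrix $G$ such that $\E[G]=M$, $G$ agrees with $M$ on $\mathcal V$ almost surely, and
\[
\E\|(G-M)y\|^2\le\sum_{i=1}^n t_iy_i^2\quad\text{for all }y,\qquad
\E|G|\le d+\sum_{i=1}^n\frac{\|m_i\|^2}{\|m_i\|^2+t_i}.
\]
\end{lemma}

To interpret Lemma~\ref{lem:round}, keep each column independently with probability $\|m_i\|^2/(\|m_i\|^2+t_i)$ and rescale it. This gives the stated mean and variance, but the result need not agree with $M$ on $\mathcal V$. The lemma says that exact agreement costs only $d$ more columns.

\section{Main theoretical results}\label{sec:main}

\subsection{Random sampling with a projection step}

Let $S_0$ be any sketch, for instance an optimal experimental design, and let $\hth_0$ be its estimate. Given $\kappa\in(0,1]$ and $\lambda\ge1$, set $\alpha=\kappa/1400$ and $k=8p+\lceil\lambda/\alpha\rceil$. If $k>n$, read all of $Y$ and return $\beta_{OLS}$. Otherwise proceed as follows, with all draws independent.
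\begin{enumerate}
\item Draw $G$ from Lemma~\ref{lem:controlled}.
\item Draw a uniformly random set $J$ of $k$ indices, and compute
\[
\mathrm{RSS}=\min_\theta\sum_{i\in J}(Y_i-u_i^T\theta)^2,\qquad \rho=32\sqrt{\alpha\,\frac nk\,\mathrm{RSS}} .
\]
\item Return the point $\hth$ nearest to $\hth_0$ in the ball with center $GY$ and radius $\rho$.
\end{enumerate}

\begin{theorem}\label{thm:safe}
There is an absolute constant $c_0$ such that, for every $X$ and $S_0$, this non-adaptive algorithm reads the samples of $S_0$ and at most
\[
c_0\Big(p+N(\kappa)+\frac\lambda\kappa\Big)
\]
others. It satisfies
\begin{eqnarray*}
C_{WC}(\hb)&\le&1+\kappa\\
C_{PE}(\hb)&\le&C_{PE}(S_0)+\kappa\,\frac{n-p}{p}\,e^{-\lambda}\\
C_{RE}(\hb)&\le&C_{RE}(S_0)+\kappa\,e^{-\lambda},
\end{eqnarray*}
where the last two bounds are for $\epsilon\sim\mathcal N(0,I)$.
\end{theorem}

Thus any sketch can be given a WC guarantee at an exponentially small cost in statistical efficiency. The estimator is scale-equivariant, so it does not use the value of the noise variance. For non-Gaussian noise, the WC bound still implies $C_{RE}\le1+\kappa$ and $C_{PE}\le2+2\kappa n/p$. With $\lambda=p$ and $\kappa$ of order $p/r$, the estimator therefore keeps all three rates in~\eqref{eq:RM}, for $r\gtrsim p$.

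To state the result for a fixed budget $r\geq p$, let $U_T$ consist of the rows of $U$ indexed by $T$, and define
\[
\tau_r^*(X)=\min_{|T|\le r}\ \frac1p\tr\big[(U_T^TU_T)^{-1}\big],
\]
where a singular matrix contributes $+\infty$. By Proposition~\ref{prop:separate} below, this is the smallest Gaussian PE of any algorithm with at most $r$ samples.

\begin{corollary}\label{cor:budget}
Let $r\le n$ and $s$ be integers with $2c_0(p+\log n)\le s\le r/2$. For every $X$, there is a non-adaptive algorithm with at most $r$ samples such that
\begin{eqnarray*}
C_{WC}(\hb)&\le&1+2c_0\frac{p+\log n}{s}\\
C_{PE}(\hb)&\le&\Big(1+\frac{4s}r\Big)\tau^*_r(X)\\
C_{RE}(\hb)&\le&1+\frac p{n-p}\Big[\Big(1+\frac{4s}r\Big)\tau^*_r(X)-1\Big],
\end{eqnarray*}
where the last two bounds are for $\epsilon\sim\mathcal N(0,I)$.
\end{corollary}

One always has $\tau_r^*(X)\le(n-p+1)/(r-p+1)$; see~\cite{AB13} or~\eqref{eq:greedy} below. The PE bound is therefore never worse in order than $n/r$, and it can be a constant. No assumption on the leverage scores is made. If $r/(p+\log n)\to\infty$, then taking $s$ of order $\sqrt{r(p+\log n)}$ makes both $C_{WC}$ and $C_{PE}/\tau_r^*(X)$ tend to one.

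\subsection{Random sampling with a linear solve}

We now turn to the estimators $\beta_S$ and assume only~\eqref{eq:model}. Let $\kappa\in(0,\infty]$ and $\tau\in[1,\infty]$, not both infinite. Define $r^*(\kappa,\tau)$ as the least value of $\E|S|$ among sketches with $C_{WC}(S)\le1+\kappa$ and $C_{PE}(S)\le\tau$. By Lemma~\ref{lem:structure}, this function describes the trade-off among all three criteria.

\begin{definition}
Let $\Phi(\kappa,\tau)$ be the minimum of $\sum_i\pi_i$ over $\pi\in[0,1]^n$ and $M=[m_1,\dots,m_n]\in\R^{p\times n}$, subject to
\begin{equation}\label{eq:program}
MU=I,\qquad \|M\|^2\le1+\kappa,\qquad \pi_i\ge\frac{\|m_i\|^2}{\|m_i\|^2+\kappa}\ \text{ for all }i,\qquad \sum_{i=1}^n\frac{\|m_i\|^2}{\pi_i}\le p\tau .
\end{equation}
\end{definition}

The feasible set is compact, and it contains $M=U^T$, $\pi=(1,\dots,1)$. The matrix $M$ represents the mean of the sketch, and $\pi_i$ the probability that sample $i$ is read.

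\begin{theorem}\label{thm:frontier}
For every $X$, $\kappa$ and $\tau$,
\[
\max\{p,\Phi(\kappa,\tau)\}\ \le\ r^*(\kappa,\tau)\ \le\ \Phi(\kappa,\tau)+2p .
\]
If $(U^T,\pi)$ is feasible in~\eqref{eq:program}, then both targets are met by a sketch with $\E|S|\le p+\sum_i\pi_i$ and $\E[\beta_S]=\beta_{OLS}$ for every $Y$.
\end{theorem}

The two bounds always differ by a factor of at most three, and their ratio tends to one as $r^*/p\to\infty$. Hence no sketch can improve on Theorem~\ref{thm:frontier}, on any design, by more than $2p$ samples. The proof also gives
\begin{equation}\label{eq:N}
p+N(\kappa)\le5\,r^*(\kappa,\infty).
\end{equation}
For an explicit bound, define the effective sample size
\[
n_{\rm eff}=\frac1p\Big(\sum_{i=1}^n\sqrt{\ell_i}\Big)^2\le n .
\]

\begin{corollary}\label{cor:eff}
For every $X$ and $r>p$, there is a sketch with $\E|S|\le r$ such that
\begin{eqnarray*}
C_{WC}(S)&\le&1+\frac{2p}{r-p}\\
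C_{PE}(S)&\le&1+\frac{2n_{\rm eff}}{r-p}\\
C_{RE}(S)&\le&1+\frac{2p}{r-p}\cdot\frac{n_{\rm eff}}{n-p}.
\end{eqnarray*}
\end{corollary}

\subsection{Lower bounds}

When only one criterion is imposed, nonlinearity and adaptivity are of no use.

\begin{proposition}\label{prop:separate}
Suppose an algorithm, possibly adaptive, reads at most $r$ samples in expectation for every $Y$.
\begin{itemize}
\item[(a)] If $C_{WC}\le1+\kappa$, then $r\ge r^*(\kappa,\infty)$.
\item[(b)] If $C_{PE}\le\tau$ under Gaussian noise, then $r\ge r^*(\infty,\tau)$. If in addition the algorithm never reads more than $r$ samples, then $\tau\ge\tau^*_r(X)$.
\end{itemize}
\end{proposition}

By Theorem~\ref{thm:safe} with $\lambda=2\log n$ and~\eqref{eq:N}, WC error $1+\kappa\le 2$ and Gaussian PE $\tau+1/n$ can be achieved together with
\[
r^*(\infty,\tau)+5c_0\,r^*(\kappa,\infty)+2c_0\frac{\log n}{\kappa}
\]
samples in expectation. Proposition~\ref{prop:separate} shows that, up to constants, the first two terms are needed on every design to meet the targets $(\kappa,\tau)$.

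To examine the third term, consider the following \emph{two-level design}. There are $p$ blocks of $m+1$ rows, so $n=p(m+1)$. Block $j$ has one heavy row $e_j^T/\sqrt2$ and $m$ light rows $e_j^T/\sqrt{2m}$. The $p$ heavy rows alone give $C_{PE}=2$.

\begin{theorem}\label{thm:lower}
On the two-level design, suppose that an algorithm has $C_{WC}\le1+\kappa$, where $0<\kappa\le1/4$.
\begin{itemize}
\item[(a)] If it is a sketched estimator $\beta_S$ with $\E|S|\le r$, then
\[C_{PE}\ge\frac{n-p}{8r}.\]
\item[(b)] If it is non-adaptive and reads at most $r$ samples, then for some noise law satisfying~\eqref{eq:model},
\[C_{PE}\ge\frac{n-p}{2100\,r}.\]
\item[(c)] If it reads at most $r$ samples, possibly adaptively, then under Gaussian noise,
\[C_{PE}\ge\frac\kappa3\cdot\frac{n-p}{p}\,e^{-8\kappa r}.\]
\end{itemize}
\end{theorem}

For $r\gtrsim p/\kappa$, Theorem~\ref{thm:safe} gives $C_{PE}\le2+\kappa\frac{n-p}pe^{-c\kappa r}$ on this design, with an absolute constant $c>0$. Part (c) shows that the exponential term is correct up to the constants.

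As an example, take the targets $C_{WC}\le5/4$ and $C_{PE}\le3$. Either one alone costs $O(p)$ samples. An ordinary sketched estimator needs at least $(n-p)/24$ samples to meet both. Under Gaussian noise, the optimal number among all algorithms is $\Theta(p+\log(n/p))$, and Theorem~\ref{thm:safe} attains it.

\section{Discussion and conclusion}\label{sec:discussion}

The rate $n/r$ in~\eqref{eq:RM} can have two causes. On some designs, no $r$ samples carry more information. On others they do, but a linear estimator cannot exploit it while guarding against arbitrary responses. Theorem~\ref{thm:frontier} measures the combined cost on every design, and Theorem~\ref{thm:safe} removes the second cause under Gaussian noise.

Our results concern accuracy and sample size, and we claim no gain in running time. The algorithm of Theorem~\ref{thm:safe} runs in expected polynomial time once $S_0$ is given, but its constant $c_0$ is large and has not been optimized. Corollary~\ref{cor:budget} uses an optimal subset; an approximate one can be substituted at the cost of its approximation factor. Theorem~\ref{thm:frontier} is an existence result whose budget holds in expectation, and its sketches combine the sampled rows linearly instead of only rescaling them. We leave open which noise assumptions, between two moments and Gaussianity, suffice for Theorem~\ref{thm:safe}.

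\appendix

\section{Proofs for the projection step}

\subsection{Proof of Lemma~\ref{lem:controlled}}

\paragraph{A pilot with bounded weights.}
Starting from $x=0\in\R^n$, we take $k$ steps, each of which increases one coordinate of $x$. After $j$ steps we maintain
\[
B:=(4p-j)I+\sum_ix_iu_iu_i^T\succ0,\qquad \tr B^{-1}=\tfrac14 .
\]
This holds for $j=0$. Suppose it holds for some $j<k$. Then $B\succeq4I$, so $K=(B-I)^{-1}$ satisfies $B^{-1}\preceq K\preceq\frac43B^{-1}$. With $\Delta=\tr K-\tr B^{-1}=\tr(KB^{-1})$, we get
\[
\tfrac14\le\tr K\le\tfrac13,\qquad 1\le\frac{\tr K^2}{\Delta}\le\tfrac43 .
\]
Define the scores $\psi_i=u_i^TK^2u_i/\Delta-u_i^TKu_i$. Their sum is at least $2/3$. We have $\sum_ix_iu_iu_i^T=K^{-1}+(j+1-4p)I$ and $\tr K\le4(\tr K)^2\le4p\tr K^2$. Hence
\[
\sum_ix_i\max\{\psi_i,0\}\le\frac{\tr K+(j+1-4p)\tr K^2}{\Delta}\le\frac{4k}3 .
\]
Call $i$ eligible if $x_i\le8k$ and $\psi_i\ge1/(4n)$. The eligible scores sum to at least $\frac23-\frac16-\frac14=\frac14$. Choose an eligible $i$ with probability proportional to $\psi_i$, and add $1/\psi_i$ to $x_i$. The new matrix is $K^{-1}+u_iu_i^T/\psi_i\succ0$. By the Sherman--Morrison formula, its inverse has trace
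\[
\tr K-\frac{u_i^TK^2u_i}{\psi_i+u_i^TKu_i}=\tr K-\Delta=\tfrac14,
\]
so the invariant is preserved.

Each step increases any given $x_i$ by at most $4$ in conditional expectation, and $x_i\le8k+4n$ throughout. After $k$ steps, $\sum_ix_iu_iu_i^T\succeq(k-4p)I\succeq\frac k2I$. Put $W=\diag(2x_i/k)$ and $G_1=(W^{1/2}U)^\dagger W^{1/2}$. Since $U^TWU\succeq I$, we have $\|G_1y\|^2\le y^TWy$. Therefore
\begin{equation}\label{eq:pilot}
G_1U=I,\qquad |G_1|\le k,\qquad \|G_1\|^2\le24\frac nk,\qquad \E\|G_1y\|^2\le8\|y\|^2 .
\end{equation}

\paragraph{A damped correction.}
Let $\pi_i=\min\{1,\ell_i/\alpha+k/n\}$. Independently of each other and of $G_1$, draw $\chi_i\sim\mathrm{Bernoulli}(\pi_i)$. Put $\Omega=\diag(\chi_i/\pi_i)$ and $A=U^T\Omega U$. For every fixed $z$,
\begin{equation}\label{eq:HT}
\E\|U^T(\Omega-I)z\|^2=\sum_i(\pi_i^{-1}-1)\ell_iz_i^2\le\alpha\|z\|^2 .
\end{equation}
Define
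\[
G=(I+A)^{-1}\big[(I-A)G_1+2U^T\Omega\big].
\]
Then $GU=I$ and $\E|G|\le k+\sum_i\pi_i\le2k+2N(\alpha)$. If $U^Ty=0$, then
\[
Gy=(I+A)^{-1}U^T(\Omega-I)(2y-UG_1y).
\]
By~\eqref{eq:pilot} and~\eqref{eq:HT}, $\E\|Gy\|^2\le\alpha(4+8)\|y\|^2$. Thus $\E[D^TD]\preceq12\alpha Q$, and in particular $\E\|D\|_F^2\le12\alpha n$.

Since $A\succeq0$, both $(I+A)^{-1}(I-A)$ and $4A(I+A)^{-2}$ have norm at most one. The second fact gives $\|2(I+A)^{-1}U^T\Omega^{1/2}\|\le1$. As $\|\Omega\|\le n/k$, we obtain
\[
\|D\|\le\|G\|\le(\sqrt{24}+1)\sqrt{n/k}\le6\sqrt{n/k}.
\]
By Markov's inequality, the event $\{\|D\|_F^2\le48\alpha n,\ |G|\le8k+8N(\alpha)\}$ has probability at least $1/2$. Conditioning on it at most doubles $\E[D^TD]$, which proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:safe}}

Note that $N(\alpha)\le1400N(\kappa)$. The algorithm reads at most $9k+8N(\alpha)$ additional samples, so $c_0=13000$ suffices. If $k>n$, all three criteria equal one. Assume from now on that $k\le n$.

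\paragraph{Worst-case error.}
Fix $Y$. Taking $\theta=U^TY$ in the definition of $\mathrm{RSS}$ gives $\E[\mathrm{RSS}]\le(k/n)\|QY\|^2$. Since $\|\hth-U^TY\|\le\|DY\|+\rho$, Minkowski's inequality yields
\[
\E\|\hth-U^TY\|^2\le(\sqrt{24}+32)^2\alpha\|QY\|^2\le\kappa\|QY\|^2 .
\]
The WC bound follows from~\eqref{eq:pyth}.

\paragraph{The cost of projecting.}
Let $x'$ and $b'$ be the projections of $x$ and $b$ onto a closed convex set. Since $\langle x-x',x'-b'\rangle\ge0$,
\[
\|x-b\|^2\ge\|x'-b\|^2+\|x-x'\|^2-2\|x-x'\|\,\|b-b'\|\ge\|x'-b\|^2-\|b-b'\|^2 .
\]
Apply this to our ball, with $x=\hth_0$ and $b=U^TY$. Under~\eqref{eq:model} we have $DY=D\epsilon$, so
\begin{equation}\label{eq:oracle}
\|\hth-U^TY\|^2\le\|\hth_0-U^TY\|^2+(\|D\epsilon\|-\rho)_+^2 .
\end{equation}

\paragraph{Gaussian noise.}
Condition on $G$ and $J$. Then $\mathrm{RSS}$ is chi-squared with $\nu\ge k-p\ge7k/8$ degrees of freedom. The event $\mathcal B=\{\mathrm{RSS}<k/4\}$ therefore satisfies
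\[
\PP(\mathcal B)\le e^{k/8}\,\E e^{-\mathrm{RSS}/2}=e^{k/8}2^{-\nu/2}\le e^{-k/6}\le e^{-2\lambda}.
\]
Since $\E\|D\epsilon\|^4\le3\|D\|_F^4$, the Cauchy--Schwarz inequality gives $\E[\|D\epsilon\|^2\mathbf 1_{\mathcal B}]\le84\alpha ne^{-\lambda}$.

Outside $\mathcal B$ we have $\rho\ge16\sqrt{\alpha n}$. The function $\epsilon\mapsto\|D\epsilon\|$ has mean at most $\|D\|_F\le7\sqrt{\alpha n}$. Its squared Lipschitz constant is at most $v=36\alpha n/\lambda$. Gaussian concentration gives $\PP(\|D\epsilon\|\ge7\sqrt{\alpha n}+x)\le e^{-x^2/(2v)}$ for $x\ge0$. Consequently,
\[
\E\big(\|D\epsilon\|-16\sqrt{\alpha n}\big)_+^2\le\int_0^\infty2x\,e^{-(9\sqrt{\alpha n}+x)^2/(2v)}\,dx\le2v\,e^{-81\lambda/72}\le72\alpha ne^{-\lambda}.
\]
The last term of~\eqref{eq:oracle} thus has expectation at most $156\alpha ne^{-\lambda}\le\kappa(n-p)e^{-\lambda}$, where we used $n\ge8p$. With~\eqref{eq:pyth}, this proves the RE bound.

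Adding $U\theta$ to $Y$ adds $\theta$ to both $\hth_0$ and $GY$, and it leaves $\rho$ unchanged. Hence $\hth-U^TY$ depends only on $Q\epsilon$ and the random choices of the algorithm. It is therefore independent of $U^TY-\theta=U^T\epsilon$, and
\[
\E\|\hth-\theta\|^2=p+\E\|\hth-U^TY\|^2 .
\]
So the relation between PE and RE in Lemma~\ref{lem:structure} holds for $\hb$ as well, and the PE bound follows.\qed

\subsection{Proof of Corollary~\ref{cor:budget}}

We recall the greedy removal bound (see~\cite{AB13}). Let $|T|=j>p$ and $A=U_T^TU_T\succ0$. Removing $i\in T$ increases $\tr A^{-1}$ by $u_i^TA^{-2}u_i/(1-u_i^TA^{-1}u_i)$, provided the denominator is positive. The numerators sum to $\tr A^{-1}$, and the nonnegative denominators sum to $j-p$. Some removal therefore multiplies the trace by at most $1+1/(j-p)$. Iterating gives
\begin{equation}\label{eq:greedy}
\tau^*_{r'}(X)\le\frac{r-p+1}{r'-p+1}\,\tau^*_r(X),\qquad p\le r'\le r\le n .
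\end{equation}
Let $S_0$ select an optimal set of $r-s$ rows, without rescaling. Since $s\le r/2$ and $p\le r/6$, we have $C_{PE}(S_0)=\tau^*_{r-s}(X)\le(1+3s/r)\tau^*_r(X)$.

Apply Theorem~\ref{thm:safe} with $\lambda=2\log n$ and $\kappa=2c_0(p+\log n)/s\le1$. The number of additional samples is at most $c_0(2p+\lambda)/\kappa=s$. The additional PE is at most $1/n\le(s/r)\tau^*_r(X)$. The RE bound follows from the relation established at the end of the preceding proof.\qed

\section{Proofs for the linear solve}\label{app:linear}

We use a standard compactness fact. If random matrices $G_j$ of a fixed size have uniformly bounded second moments, then a subsequence converges in law to some $G$. Along this subsequence the means converge to $\E[G]$, closed almost-sure constraints are preserved, and $\E f(G)\le\liminf\E f(G_j)$ for every nonnegative lower semicontinuous $f$. This applies to $f(G)=|G|$ and to nonnegative quadratic functions. In particular, the minimum defining $r^*$ is attained.

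\subsection{Proof of Lemma~\ref{lem:round}}

Assume first that every $t_i=1$ and that $\|My\|\ge\sigma\|y\|$ for all $y$, with $\sigma>0$. Fix $\eta\in(0,1]$. We prove the lemma in this case with $\|m_i\|^2$ replaced by $(1+\eta)\|m_i\|^2$ in the bound on $\E|G|$. The last step removes these restrictions.

\paragraph{Weighted estimators.}
Let the columns of $Z$ be an orthonormal basis of $\mathcal V$. Consider weights $w_i\in\{0\}\cup[1,\infty)$ with $Z^TWZ\succ0$, where $W=\diag(w)$. Define
\[
\Gamma=Z(Z^TWZ)^{-1}Z^T,\qquad R=I-\Gamma W,\qquad V=M(\Gamma+R^T),\qquad G=VW=M(I-R+WR).
\]
We have $RZ=0$, $\Gamma WR=0$ and $WR=R^TWR\succeq0$. In particular, $GZ=MZ$. At $W=I$ we have $G=V=M$ and $WR=I-ZZ^T$.

Let $v_i$ and $g_i=w_iv_i$ be the columns of $V$ and $G$. Put
\[
h_i=w_i\Gamma_{ii}=1-R_{ii},\qquad q_i=\mathbf 1\{w_i>0\}-h_i,\qquad a_i=\langle g_i,v_i\rangle=w_i\|v_i\|^2 .
\]
Then $h_i,q_i\in[0,1]$ and $\sum_ih_i=d$. Since $(WR)_{ii}=w_iq_i$ and $WR\succeq0$,
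\begin{equation}\label{eq:inactive}
q_i=0\quad\Longrightarrow\quad w_ie_i^TR=0 .
\end{equation}
If $w_i>0$, the $i$th diagonal entry of $I-R+WR$ is $h_i+w_iq_i\ge\max\{1,w_iq_i\}$. Hence $a_i=\|g_i\|^2/w_i$ is positive and satisfies
\begin{equation}\label{eq:alower}
a_i\ge\sigma^2q_i .
\end{equation}

Suppose $w_j$ changes by $\delta$, where $1+\delta\Gamma_{jj}>0$, and put $\xi=\delta/(1+\delta\Gamma_{jj})$. The Sherman--Morrison formula and the identity $\delta(1-\xi\Gamma_{jj})=\xi$ give
\begin{equation}\label{eq:update1}
\Gamma'=\Gamma-\xi\,\Gamma e_je_j^T\Gamma,\qquad R'=R-\xi\,\Gamma e_je_j^TR,\qquad W'R'=WR+\xi\,R^Te_je_j^TR .
\end{equation}
Therefore
\begin{equation}\label{eq:update2}
G'=G+\xi\,v_je_j^TR,\qquad V'=V-\xi\,v_je_j^T\Gamma .
\end{equation}
All five increments are linear in $\xi$.

\paragraph{A Markov chain on the weights.}
Start at $W=I$ and run the following continuous-time chain until time $1$. Each $j$ with $q_j>0$ is updated at rate
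\[
\nu_j=\frac{q_j(1+\eta h_j)}{\eta a_j}.
\]
An update sets $w_j$ to zero with probability $\eta q_j/(1+\eta)$. With the remaining probability $(1+\eta h_j)/(1+\eta)$, it multiplies $w_j$ by $1+\eta$. The corresponding values of $1+\delta\Gamma_{jj}$ are $q_j$ and $1+\eta h_j$, so $Z^TWZ$ stays positive definite. The corresponding values of $\xi$ are $-w_j/q_j$ and $\eta w_j/(1+\eta h_j)$. Thus, for an update of $j$,
\begin{equation}\label{eq:moments}
\E[\xi]=0,\qquad \E[\xi^2]=\frac{\eta w_j^2}{q_j(1+\eta h_j)},\qquad \nu_j\E[\xi^2]=\frac{w_j}{\|v_j\|^2}.
\end{equation}

By~\eqref{eq:alower}, every rate is at most $2/(\eta\sigma^2)$. The number of updates is therefore dominated by a Poisson variable, and each update at most doubles a weight. The matrix $\Gamma$ is uniformly bounded, because nonzero weights are at least one and there are finitely many supports. All quantities below consequently have finite moments of every order, uniformly in time. Dynkin's formula $\frac{d}{dt}\E f=\E\,\mathcal Lf$ applies to them, where $\mathcal L$ is the generator of the chain.

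\paragraph{Mean and variance.}
By~\eqref{eq:update1}--\eqref{eq:moments}, each of $G$, $V$, $R$ and $WR$ has zero drift. Hence $\E[G]=M$ and $\E[WR]=I-ZZ^T$ at all times. Using~\eqref{eq:inactive} to extend the sum to all $j$, we find
\[
\mathcal L\,\|(G-M)y\|^2=\sum_jw_j(Ry)_j^2=y^TWRy .
\]
At time $1$, this gives $\E\|(G-M)y\|^2=y^T(I-ZZ^T)y\le\|y\|^2$.

\paragraph{The number of columns.}
The essential point is that each $a_i$ also has zero drift. Since $g_i$ and $v_i$ have zero drift, only the product of their increments contributes. By~\eqref{eq:inactive}, \eqref{eq:update2} and~\eqref{eq:moments},
\[
\mathcal La_i=\sum_{j:\,q_j>0}\frac{w_j}{\|v_j\|^2}\big\langle R_{ji}v_j,\,-\Gamma_{ji}v_j\big\rangle=-(\Gamma WR)_{ii}=0 .
\]
Thus $\E[a_i]=\|m_i\|^2$ at all times. Next, $h_i=1-R_{ii}$ has zero drift, so
\[
\mathcal Lq_i=-\nu_i\frac{\eta q_i}{1+\eta}\le-\frac{q_i^2}{(1+\eta)a_i},
\]
where both sides are zero if $q_i=0$. Let $f_i(t)=\E[q_i]$ at time $t$. By the Cauchy--Schwarz inequality,
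\[
f_i'\le-\frac{f_i^2}{(1+\eta)\|m_i\|^2}.
\]
Since $f_i(0)\le1$, integration gives $f_i(1)\le b_i/(b_i+1)$, where $b_i=(1+\eta)\|m_i\|^2$. The number of nonzero weights is $d+\sum_iq_i$. Hence $\E|G|\le d+\sum_ib_i/(b_i+1)$.

\paragraph{The general case.}
Let $H=\diag(\sqrt{t_i+\eta})$. Apply the case just proved to the subspace $H\mathcal V$ and the matrix formed by stacking $MH^{-1}$ above $\eta I$. Take the upper block of the resulting random matrix and multiply it on the right by $H$. This gives a matrix $G_\eta$ that has mean $M$, agrees with $M$ on $\mathcal V$, and satisfies
\[
\E\|(G_\eta-M)y\|^2\le\sum_i(t_i+\eta)y_i^2,\qquad \E|G_\eta|\le d+\sum_i\frac{b_i}{b_i+1},
\]
where now $b_i=(1+\eta)\big(\|m_i\|^2/(t_i+\eta)+\eta^2\big)$. As $\eta\to0$, the ratio $b_i/(b_i+1)$ tends to $\|m_i\|^2/(\|m_i\|^2+t_i)$, including when $m_i$ or $t_i$ vanishes. The compactness fact completes the proof.\qed

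\subsection{Proof of Theorem~\ref{thm:frontier} and of~\eqref{eq:N}}

\paragraph{Lower bound.}
Take a sketch that meets both targets. Since $GU=I$, we have $|G|\ge p$. Let $g_i$ be the columns of $G$, and put $M=\E[G]$ and $\pi_i=\PP(g_i\ne0)$. We check that $(M,\pi)$ is feasible.

Clearly $MU=I$, which implies
\begin{equation}\label{eq:norm}
\|M\|^2=1+\|M-U^T\|^2 .
\end{equation}
Jensen's inequality and Lemma~\ref{lem:structure} give $\|M-U^T\|^2\le\kappa$. The Cauchy--Schwarz inequality gives $\|m_i\|^2\le\pi_i\E\|g_i\|^2$. The last two constraints in~\eqref{eq:program} then follow from
\[
\E\|g_i\|^2\le\|m_i\|^2+\E\|g_i-u_i\|^2\le\|m_i\|^2+\kappa,\qquad \sum_i\E\|g_i\|^2\le p\tau .
\]
Hence $\E|S|\ge\sum_i\pi_i\ge\Phi(\kappa,\tau)$.

\paragraph{Upper bound.}
Let $(M,\pi)$ be feasible. Put $t_i=\|m_i\|^2(\pi_i^{-1}-1)$, with $t_i=0$ if $m_i=0$. Then $t_i\le\kappa$. Let $\mathcal V$ be the sum of the ranges of $U$ and $M^T$, which has dimension at most $2p$. Lemma~\ref{lem:round} gives $G$ with $GU=I$ and $\E|G|\le2p+\sum_i\pi_i$. The PE target is met because
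\[
\E\|G\|_F^2\le\sum_i(\|m_i\|^2+t_i)=\sum_i\frac{\|m_i\|^2}{\pi_i}\le p\tau .
\]

For the WC target, decompose $Y=y_0+y_1+y_2$ orthogonally, with $y_0$ in the range of $U$, $y_0+y_1\in\mathcal V$ and $y_2\perp\mathcal V$. The matrix $M-U^T$ annihilates $y_0$ and $y_2$, while $G-M$ annihilates $y_0$ and $y_1$. Bias and variance thus come from orthogonal parts of the residual. By~\eqref{eq:norm},
\[
\E\|DY\|^2=\|(M-U^T)y_1\|^2+\E\|(G-M)y_2\|^2\le\kappa\|y_1\|^2+\kappa\|y_2\|^2=\kappa\|QY\|^2 .
\]
If $M=U^T$, then $\dim\mathcal V=p$ and $\E[G]=U^T$. This proves the last assertion of the theorem.

\paragraph{Proof of~\eqref{eq:N}.}
The function $\phi(x)=x/\sqrt{x^2+\kappa}$ is $\kappa^{-1/2}$-Lipschitz. For a feasible pair, the triangle inequality in $\R^n$ gives
\[
\sqrt{N(\kappa)}\le\Big(\sum_i\phi(\|m_i\|)^2\Big)^{1/2}+\frac{\|M-U^T\|_F}{\sqrt\kappa}\le\Big(\sum_i\pi_i\Big)^{1/2}+\sqrt p .
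\]
Both $\Phi(\kappa,\infty)$ and $p$ are at most $r^*(\kappa,\infty)$. Hence $N(\kappa)\le4r^*(\kappa,\infty)$, and~\eqref{eq:N} follows.\qed

\subsection{Proof of Corollary~\ref{cor:eff}}

Let $s=(r-p)/2$, $\kappa=p/s$, $M=U^T$ and
\[
\pi_i=\min\Big\{1,\ \frac{\ell_i}\kappa+\frac{s\sqrt{\ell_i}}{\sum_j\sqrt{\ell_j}}\Big\}.
\]
Then $\pi_i\ge\ell_i/(\ell_i+\kappa)$, $\sum_i\pi_i\le r-p$ and $\sum_i\ell_i/\pi_i\le p+pn_{\rm eff}/s$. Apply the last assertion of Theorem~\ref{thm:frontier} with $\tau=1+n_{\rm eff}/s$, and then Lemma~\ref{lem:structure}.\qed

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition~\ref{prop:separate}}

Let $(\zeta,Y)$ be jointly Gaussian and centered, and let $\mu(T)$ be the probability that the algorithm reads exactly the set $T$. Fix its internal randomness. The event that it reads exactly $T$ is determined by $Y_T$, and so is its output on that event. Since $\zeta-\E[\zeta\mid Y_T]$ is centered and independent of $Y_T$,
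\begin{equation}\label{eq:bayes}
\E\|\hth-\zeta\|^2\ge\sum_T\mu(T)\,\E\big\|\zeta-\E[\zeta\mid Y_T]\big\|^2,\qquad \sum_T\mu(T)|T|\le r .
\end{equation}
We apply this with priors indexed by $t>0$, obtaining inequalities $\sum_T\mu_t(T)b_t(T)\le c$ in which $b_t(T)$ is nondecreasing in $t$. Let $\mu_\infty$ be a limit point of $\mu_t$ as $t\to\infty$. Replacing $b_t$ by $b_{t'}$ for fixed $t'\le t$, and taking the two limits in turn, gives $\sum_T\mu_\infty(T)b_\infty(T)\le c$ and $\sum_T\mu_\infty(T)|T|\le r$.

For (b), take $\zeta=\theta\sim\mathcal N(0,tI)$ and $Y=U\theta+\epsilon$. Then $b_t(T)=\tr[(U_T^TU_T+I/t)^{-1}]$ and $c=p\tau$. Selecting $T\sim\mu_\infty$ without rescaling is a sketch with PE at most $\tau$ and at most $r$ expected samples. If the algorithm never reads more than $r$ samples, then $\mu_\infty$ is supported on sets of size at most $r$, so $\tau\ge\tau_r^*(X)$.

For (a), fix $\Sigma\succ0$. Take $Y\sim\mathcal N(0,\Sigma+tUU^T)$ and $\zeta=U^TY$. Then $c=\kappa\tr(\Sigma Q)$, and $b_t(T)$ is the minimum of
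\[
\tr(D\Sigma D^T)+t\|DU\|_F^2,\qquad D=G-U^T,
\]
over matrices $G$ whose columns vanish outside $T$. If $b_\infty(T)<\infty$, the minimizers are bounded. Any limit point satisfies $GU=I$ and $\tr(D\Sigma D^T)\le b_\infty(T)$. Drawing $T\sim\mu_\infty$ therefore gives a sketch with
\begin{equation}\label{eq:eachSigma}
\E|G|\le r,\qquad \tr\big(\Sigma\,\E[D^TD]\big)\le\kappa\tr(\Sigma Q).
\end{equation}
Let $\mathcal K$ be the set of symmetric matrices $B$ with $B\succeq\E[D^TD]$ for some sketch satisfying $\E|G|\le r$. It is nonempty, convex by mixing sketches, and closed by the compactness fact of Appendix~\ref{app:linear}.

Suppose $\kappa Q\notin\mathcal K$. Then some symmetric $\Sigma$ satisfies $\inf_{B\in\mathcal K}\tr(\Sigma B)>\kappa\tr(\Sigma Q)$. Since $\mathcal K$ is closed under adding positive semidefinite matrices, $\Sigma\succeq0$. The strict inequality survives adding a small positive multiple of $I$ to $\Sigma$, which contradicts~\eqref{eq:eachSigma}. Hence $\kappa Q\in\mathcal K$, and Lemma~\ref{lem:structure} gives $r\ge r^*(\kappa,\infty)$.\qed

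\subsection{Proof of Theorem~\ref{thm:lower}}

The design has orthonormal columns, so we take $U=X$. Let $z_j$ be the indicator vector of the light rows of block $j$. Then
\[
\|U^Tz_j\|^2=\|Qz_j\|^2=m/2,\qquad pm=n-p .
\]

\paragraph{Part (a).}
Form $(M,\pi)$ as in the lower bound of Theorem~\ref{thm:frontier}. Then $\|Mz_j\|\ge(1-\sqrt\kappa)\sqrt{m/2}\ge\sqrt{m/8}$ for each $j$. Hence $\sum_i\|m_i\|\ge p\sqrt{m/8}$, and the Cauchy--Schwarz inequality gives
\[
\frac{p^2m}8\le\Big(\sum_i\pi_i\Big)\Big(\sum_i\frac{\|m_i\|^2}{\pi_i}\Big)\le r\,p\,C_{PE}.
\]

\paragraph{Part (b).}
Let $\beta=0$ and $a=\sqrt{p/(4r)}$. Choose a block $j$ uniformly at random and set $\epsilon=0$ outside it. Inside it, let the entries of $\epsilon/\sqrt p$ be independent, with the following laws. The heavy entry is $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Each light entry is $a$ with probability $1/(1+a^2)$ and $-1/a$ otherwise. Then $\E[\epsilon]=0$ and $\E[\epsilon\epsilon^T]=I$.

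Consider running the algorithm on $y_j=a\sqrt p\,z_j$. By Markov's inequality and $2\kappa\le1/2$, with probability at least $1/2$,
\[
\|\hth(y_j)\|^2\ge(1-2^{-1/2})^2\,\|U^Ty_j\|^2=(1-2^{-1/2})^2\,\frac{p^2m}{8r}.
\]
The sampled set is independent of $j$, so with probability at least $3/4$ it has at most $4r/p$ indices in block $j$. Both events hold with probability at least $1/4$, and they depend only on $j$ and the internal randomness.

Fix such a $j$ and such internal randomness. The vector $\epsilon$ agrees with $y_j$ on the sampled set with probability at least $\frac12(1+a^2)^{-4r/p}\ge1/(2e)$. In that case $\hth(\epsilon)=\hth(y_j)$. Therefore
\[
C_{PE}\ge\frac{\E\|\hth(\epsilon)\|^2}p\ge\frac{(1-2^{-1/2})^2}{64e}\cdot\frac{pm}r\ge\frac{n-p}{2100\,r}.
\]

\paragraph{Part (c).}
Let $\mu=\sqrt{8\kappa}\sum_jz_j$. Write $\E_0$ and $\E_1$ for expectations under $Y=\epsilon$ and $Y=\mu+\epsilon$, with $\epsilon\sim\mathcal N(0,I)$. We have
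\[
\|U^T\mu\|^2=4\kappa pm,\qquad \E_1\|QY\|^2=(1+4\kappa)pm\le2pm .
\]
The WC guarantee and Jensen's inequality give $\|\E_1\hth-U^T\mu\|^2\le2\kappa pm$. Thus
\[
\|\E_1\hth\|^2\ge(2-\sqrt2)^2\kappa pm\ge\kappa pm/3 .
\]
If $T$ is the set of entries read, the likelihood ratio of the algorithm's transcript is
\[
\Lambda_\mu=\exp\Big(\sum_{i\in T}\big(\mu_iY_i-\mu_i^2/2\big)\Big).
\]
Since $|T|\le r$, we have $\Lambda_\mu^2\le e^{8\kappa r}\Lambda_{2\mu}$. Also $\E_0\Lambda_{2\mu}=1$, because $\Lambda_{2\mu}$ is the likelihood ratio for the shift $2\mu$. By the Cauchy--Schwarz inequality,
\[
\frac{\kappa pm}3\le\big\|\E_0[\Lambda_\mu\hth]\big\|^2\le e^{8\kappa r}\,\E_0\|\hth\|^2\le e^{8\kappa r}\,p\,C_{PE}.
\]
This is the claimed bound.\qed

\end{document}
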